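# Noise Isolation in Calibrated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether calibration protects a regression task from the noise of the *other* tasks. The answer depends on the regularizer. For the logarithmic regularizer of Non-Convex Calibrated Multi-Task Learning (NC-CMTL), it is negative. With $n<d$ samples per task in dimension $d$, a set of $nd$ sufficiently noisy tasks reduces any number of noiseless tasks to the accuracy of single-task learning, even if the parameter is tuned to the noise level. For the trace norm, it is positive. One convex program, tuned without knowing the noise, learns any incoherent rank-$r$ group of $m$ out of $K$ tasks to within the group's own noise level once $mn\gtrsim r(d+K)$ and $n\gtrsim\log K$. The other tasks may form a vast majority and have arbitrary responses, independent of the group's samples. This sample size is optimal, up to constants and the logarithmic condition, for a family containing both models and their re-weighted solvers. When all tasks share an incoherent low rank structure and $K\le d$, the $m$ quietest tasks essentially attain the minimax rate they would have alone, for all admissible $m$ at once.

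**CCS CONCEPTS:** Computing methodologies → Multi-task learning; Mathematics of computing → Regression analysis.

**KEYWORDS:** Multi-Task Learning, Calibration, Trace Norm, Negative Transfer.

## 1 INTRODUCTION

Multi-task learning lets tasks with few samples borrow information from one another. They may also borrow noise. Calibration [2, 3] addresses unequal noise levels by giving each task a square-root loss [4].

Given $K$ tasks with designs $X_i\in\mathbb R^{n\times d}$ and responses $y_i\in\mathbb R^n$, Nie, Hu and Li [1] combined calibration with a non-convex surrogate for the rank. Their model, NC-CMTL, is

$$\min_{W\in\mathbb R^{d\times K}}\ \sum_{i=1}^K\|y_i-X_iw_i\|+\mu\mathcal R(W),\qquad \mathcal R(W)=\sum_j\log(1+\sigma_j(W)).\tag{1}$$

In their simulations, calibration helps most when some tasks carry gross noise and the rest are nearly noiseless. This suggests a question: **is the error on the quiet tasks controlled by their own noise alone?** We call this property *noise isolation*.

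A bound on the whole coefficient matrix cannot settle the question, because the noisiest tasks dominate it. The question matters most when $n<d$, where even a noiseless task cannot be learned alone. Our contributions are the following.

- We prove that the square-root loss with the trace norm isolates noise. In particular, it recovers a noiseless group exactly among a majority of tasks with arbitrary responses (Theorem 1).
- When all tasks are related, we bound the mean error of the $m$ quietest tasks by essentially $\sqrt{r(d+K)/(mn)}$ times their own mean noise level (Theorem 2).
- We prove that NC-CMTL does not isolate noise, however $\mu$ depends on the noise level (Theorem 3).
- We show that $mn\gtrsim r(d+K)$ is necessary for a broad family of spectral methods (Theorem 4).

Sect. 2 gives the setting and earlier work, and Sect. 3 records optimality conditions. Sect. 4 contains the theorems and proofs. Sect. 5 concludes.

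**Notation:** Table 1 lists the main symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | Euclidean or spectral norm; trace norm |
| $\lVert E\rVert_{2,1}$ | Sum of the norms of the columns $e_i$ of $E$ |
| $\sigma_j,q_j,v_j$ | Decreasing singular values; left and right singular vectors |
| $W_S$ | Columns of $W$ indexed by $S$ |
| $[m]$, $P^\perp$ | $\{1,\dots,m\}$; $I-P$ for an orthogonal projector $P$ |

## 2 RELATED WORK AND MODEL

### 2.1 Formulation and Related Work

A random vector $x$ is *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle x,a\rangle}\le e^{\kappa^2\|a\|^2/2}$ for all $a$. We assume that all rows $x_{ij}$ of all designs are independent and $\kappa$-sub-Gaussian, with $\mathbb Ex_{ij}x_{ij}^T\succeq I$. Their distributions may differ. Constants $C,c,C_0,c_0,\dots$ are positive and depend only on $\kappa$.

A task is *regular* if

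$$y_i=X_iw_i^*+\zeta_i$$

for fixed vectors $w_i^*$ and $\zeta_i$. Its noise level is $\nu_i=\|\zeta_i\|/\sqrt n$. By conditioning, this covers any random noise independent of the designs.

For a set $S$ of $m$ regular tasks, the *leverage* $\ell(S)$ is the largest diagonal entry of the projector onto the row space of $W_S^*$. If $W_S^*$ has rank $r$, then $r\le m\ell(S)$. The group is *incoherent* if $\ell(S)=O(r/m)$.

Calibrated multivariate regression [2] bounds the error of the whole matrix in terms of the largest noise level. Trace norm bounds for $n<d$ [5, 6] use a common noise bound. Ding et al. [7] treat unequal levels by learning groups of tasks in order of their noise, under an isometry condition that forces $n\ge d$.

A second line of work allows outlier tasks. Outlier Pursuit [8] tolerates an outlier fraction $O(1/r)$ when $X_i=I$. For partially observed columns, Chen et al. [9] require that fraction to be smaller than the observed fraction of each column, the analogue of $n/d$. Their outliers may also choose where they are observed. Robust representation learning [10, 11] assumes a small outlier fraction, while the bounds of [12] allow a large one and depend on the structure of the outliers.

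Charikar et al. [13] introduced the idea of protecting a minority by giving each data point its own parameter under a trace penalty. The closest regression result is that of Das et al. [14]. If a fraction $\alpha$ of the tasks share one coefficient vector, they list-decode it using $n=\tilde O(1/\alpha)$ and $\tilde O(d/\alpha^2)$ genuine tasks, hence $\tilde O(d/\alpha^3)$ genuine samples. Higher moments permit smaller $n$ at the cost of more tasks [15].

For one shared vector, Theorem 1 needs only $n\gtrsim1/\alpha+\log K$ and $mn\gtrsim d$ genuine samples. It also covers every rank. The settings differ: [14] allows adaptive corruption of the designs, assumes fewer moments, and has a smaller noise factor when $n\alpha$ is large.

### 2.2 The Convex Calibrated Model

We compare (1) with its trace norm counterpart, which we call TN-CMTL:

$$\min_W\ \mathcal P(W)=\sum_{i=1}^K\|y_i-X_iw_i\|+\mu\|W\|_*.\tag{2}$$

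This objective is not new. For $X_i=I$ it is that of [8]. Given a failure probability $\delta\in(0,1)$, we assume for (2) that

$$\mu^2\ge C_0(d+K+p),\qquad p=\log(4K/\delta).\tag{3}$$

The constant $C_0\ge1$ is sufficiently large and is chosen after all other constants. Condition (3) involves neither the noise nor the rank.

## 3 OPTIMALITY CONDITIONS

Let $S$ be a set of regular tasks and $N=[K]\setminus S$. Let $W^S$ minimize $\mathcal P$ subject to $W_S=W_S^*$. We call it the *clamped solution*. By convex optimality, there are $Z\in\mathbb R^{d\times K}$ and vectors $u_i$, $i\in N$, such that

$$\begin{gathered}\|Z\|\le\mu,\qquad\langle Z,W^S\rangle=\mu\|W^S\|_*,\\ z_i=X_i^Tu_i,\quad\|u_i\|\le1,\quad\langle u_i,y_i-X_iw_i^S\rangle=\|y_i-X_iw_i^S\|\quad(i\in N).\end{gathered}\tag{4}$$

These conditions do not involve the designs in $S$. We choose $(W^S,Z,u)$ as a measurable function of the data in $N$, and define

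$$k_S=\#\{j:\sigma_j(Z_N)>\mu/2\}.$$

We will see that the tasks in $N$ can substantially weaken the penalty on $S$ in only $k_S$ directions. Calibration enters through the bound $\|u_i\|\le1$, which keeps $k_S$ small.

Next, write either regularizer as $\sum_jf(\sigma_j)$. At an unconstrained minimizer of (1) or (2), the first-order condition gives $Z=[X_i^Tu_i]_{i\le K}$ with $q_j^TZ=\mu f'(\sigma_j)v_j^T$ whenever $\sigma_j>0$. Taking $D=\sum_j\sigma_jq_jq_j^T/(\mu f'(\sigma_j))$ gives $W=DZ$. Thus

$$w_i\in\operatorname{range}(DX_i^T)\ \text{ for all }i,\text{ with one symmetric matrix }D.\tag{5}$$

Every update of the re-weighted method [1, Eq. (18)] has this form, which is familiar from [16]. So do the least squares versions of both models. For those, $u_i$ is proportional to the residual, so a zero residual forces $w_i=0$. Least squares therefore never recovers a nonzero noiseless task exactly.

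## 4 THEORETICAL ANALYSIS

We begin with two standard lemmas.

**Lemma 1** (see [17, §4.4]). *Let $M$ be a random $a\times b$ matrix such that $x^TMy$ is $\kappa$-sub-Gaussian for all unit vectors $x,y$. Then*

$$\mathbb E\exp\big(\|M\|^2/(16\kappa^2)\big)\le e^{3(a+b)},\qquad(\mathbb E\|M\|^p)^{1/p}\le C\sqrt{a+b+p}.$$

Indeed, $\|M\|$ is at most twice a maximum of $9^{a+b}$ such forms, and each satisfies $\mathbb E\exp((x^TMy)^2/(4\kappa^2))\le\sqrt2$.

**Lemma 2** (symmetrization and contraction [18, Lemma 6.3, Theorem 4.12]). *Let $H$ have columns $h_i=n^{-1/2}\sum_j\varepsilon_{ij}x_{ij}$, where the $\varepsilon_{ij}$ are independent random signs. For any bounded set $\mathcal E$ of matrices,*

$$\mathbb E\sup_{E\in\mathcal E}\Big|n^{-1/2}\sum_{i,j}\big(|\langle x_{ij},e_i\rangle|-\mathbb E|\langle x_{ij},e_i\rangle|\big)\Big|^p\le4^p\,\mathbb E\sup_{E\in\mathcal E}|\langle H,E\rangle|^p.$$

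The next lemma controls $k_S$ for all responses at once.

**Lemma 3.** *With probability at least $1-e^{-p}$, the following holds for all $b_1,\dots,b_K\in\mathbb R^n$ of norm at most $2$. The matrix $Z(b)=[X_i^Tb_i]_{i\le K}$ has at most $C_1n\mu^{-2}\sum_i\|b_i\|^2$ singular values above $\mu/4$.*

*Proof.* For each $k\in[d]$, take a $1/2$-net of the spectral unit ball of $\mathbb R^{d\times k}$ with at most $5^{kd}$ points. For a net point $B$, put

$$Y_i=\big(\|X_iB\|^2/(16\kappa^2)-3(n+k)\big)_+.$$

These variables are independent, and $\mathbb Ee^{Y_i}\le2$ by Lemma 1. Markov's inequality and a union bound show that, with probability at least $1-e^{-p}$,

$$\sum_iY_i\le K+2kd+k+p$$

for every $k$ and every net point. Write $A=\sum_i\|b_i\|^2\le4K$. On this event,

$$\|B^TZ(b)\|_F^2\le\sum_i\|b_i\|^2\|X_iB\|^2\le16\kappa^2\Big(3(n+k)A+4\sum_iY_i\Big).$$

The map $B\mapsto\|B^TZ(b)\|_F$ is a seminorm, so its maximum on the ball is at most twice its maximum on the net. Taking the top $k$ left singular vectors as the columns of $B$ gives

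$$k\,\sigma_k(Z(b))^2\le C\big(nA+k(d+K+p)\big).$$

By (3), the second term is at most $k\mu^2/32$. Hence $\sigma_k(Z(b))>\mu/4$ implies $k\le32CnA/\mu^2$. □

We now show that, as seen from $S$, the rest of the objective is bounded below by a weighted trace norm. Put

$$\mathcal Q(W)=\sum_{i\in N}\|y_i-X_iw_i\|+\mu\|W\|_*.$$

**Lemma 4.** *Let $r=\operatorname{rank}W_S^*$. There is a projector $P$ of rank at most $k_S+r$, determined by $Z_N$ and $W_S^*$, such that for every $W$, with $E=W_S-W_S^*$,*

$$\mathcal Q(W)-\mathcal Q(W^S)\ge\frac\mu2\|P^\perp E\|_*-2\mu\sqrt{\ell(S)}\,\|E\|_{2,1}.$$

*Proof.* Let $\Gamma=(\mu^2I-Z_NZ_N^T)^{1/2}$. Whenever $\|B\|\le1$, the matrix $[\Gamma B,Z_N]$ has norm at most $\mu$. Pairing it with $W$ and maximizing over $B$ gives $\mu\|W\|_*\ge\|\Gamma W_S\|_*+\langle Z_N,W_N\rangle$. Since $\|u_i\|\le1$,

$$\mathcal Q(W)\ge\|\Gamma W_S\|_*+\sum_{i\in N}\langle u_i,y_i\rangle.\tag{6}$$

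Also $Z_SZ_S^T\preceq\Gamma^2$, so $Z_S=\Gamma B$ for some $\|B\|\le1$. Conditions (4) therefore give equality in (6) at $W^S$.

Let $V$ be an orthonormal basis of the row space of $W_S^*$, and let $Q$ project onto the range of $\Gamma W_S^*$. The trace norm dominates the sum of the trace norms of two diagonal blocks. As in the usual decomposability argument [19],

$$\begin{aligned}\|\Gamma W_S\|_*&\ge\|Q\Gamma W_SVV^T\|_*+\|Q^\perp\Gamma W_S(I-VV^T)\|_*\\&\ge\|\Gamma W_S^*\|_*+\|Q^\perp\Gamma E\|_*-2\mu\|EV\|_*.\end{aligned}$$

The rows of $V$ have norm at most $\sqrt{\ell(S)}$, so $\|EV\|_*\le\sqrt{\ell(S)}\|E\|_{2,1}$.

Finally, $\Gamma^2$ has at most $k_S$ eigenvalues below $\mu^2/4$, and $\Gamma Q^\perp\Gamma$ differs from it by a matrix of rank at most $r$. Let $P$ project onto the eigenvectors of $\Gamma Q^\perp\Gamma$ with eigenvalues below $\mu^2/4$. Then $\operatorname{rank}P\le k_S+r$ and $\Gamma Q^\perp\Gamma\succeq(\mu^2/4)P^\perp$. This gives $\|Q^\perp\Gamma E\|_*\ge(\mu/2)\|P^\perp E\|_*$. □

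**Lemma 5.** *Suppose the data in $N$ are independent of the designs in $S$. With probability at least $1-2e^{-p}$,*

$$\mathcal P(W)-\mathcal P(W^S)\ge\sqrt n\Big(c_2t\,\|W_S-W_S^*\|_{2,1}-t^2\sum_{i\in S}\nu_i\Big)\tag{7}$$

*for all $W$ and all $t\in(0,1]$ with $nt^2\ge C_2(k_S+\mu^2\ell(S)+p)$.*

*Proof.* Condition on the data in $N$. This fixes $k_S$ and $P$. All sums below run over $i\in S$. Define the norm

$$\Psi(E)=\sqrt{k_S+r+p}\,\|E\|_{2,1}+\sqrt{d+K+p}\,\|P^\perp E\|_*.$$

Changing column signs preserves the spectral norm. Hence any matrix $H$ satisfies

$$\sum_i|\langle h_i,e_i\rangle|\le\max_i\|Ph_i\|\,\|E\|_{2,1}+\|H\|\,\|P^\perp E\|_*.$$

If $H$ has independent $\kappa$-sub-Gaussian columns, Lemma 1 and $K^{1/p}\le e$ give

$$\Big(\mathbb E\sup_{\Psi(E)\le1}\Big[\sum_i|\langle h_i,e_i\rangle|\Big]^p\Big)^{1/p}\le C.\tag{8}$$

We use (8) twice. First, let $u_i^*=\zeta_i/\|\zeta_i\|$, with $u_i^*=0$ if $\zeta_i=0$, and take $h_i=X_i^Tu_i^*$. By Markov's inequality, with probability at least $1-e^{-p}$,

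$$\sum_i|\langle u_i^*,X_ie_i\rangle|\le C\Psi(E)\quad\text{for all }E.\tag{9}$$

Second, $\|X_ie_i\|\ge n^{-1/2}\sum_j|\langle x_{ij},e_i\rangle|$. Hölder's inequality and the bounds on second and fourth moments give $\mathbb E|\langle x_{ij},e_i\rangle|\ge c_1\|e_i\|$. By Lemma 2 and (8), with probability at least $1-e^{-p}$,

$$\sum_i\|X_ie_i\|\ge c_1\sqrt n\,\|E\|_{2,1}-C\Psi(E)\quad\text{for all }E.\tag{10}$$

For $b\in\mathbb R^n$, put $\beta=\langle u_i^*,b\rangle$. Since $(1-t^2)^2+t^2\le1$, Cauchy–Schwarz gives

$$\begin{aligned}\|\zeta_i-b\|&\ge(1-t^2)\big|\|\zeta_i\|-\beta\big|+t\|b-\beta u_i^*\|\\&\ge(1-t^2)\|\zeta_i\|+t\|b\|-2|\beta|.\end{aligned}$$

Take $b=X_ie_i$, sum, and apply (9) and (10):

$$\sum_i\big(\|\zeta_i-X_ie_i\|-\|\zeta_i\|\big)\ge c_1t\sqrt n\,\|E\|_{2,1}-t^2\sqrt n\sum_i\nu_i-C\Psi(E).$$

Now add Lemma 4. The coefficient of $\|P^\perp E\|_*$ is nonnegative by (3). The coefficient of $\|E\|_{2,1}$ is

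$$c_1t\sqrt n-C\sqrt{k_S+r+p}-2\mu\sqrt{\ell(S)}.$$

Since $r\le K\ell(S)\le\mu^2\ell(S)$, this is at least $c_1t\sqrt n/2$ when $C_2$ is large. □

**Theorem 1 (Isolation from arbitrary tasks).** *Let $S$ be a fixed set of $m$ regular tasks. Let the other responses be arbitrary, provided that $(X_i,y_i)_{i\notin S}$ is independent of $(X_i)_{i\in S}$. Assume (3) and*

$$\tau:=\Big(\frac{\mu^2\ell(S)+p}{n}+\frac{K-m}{\mu^2}\Big)^{1/2}\le c_0.$$

*With probability at least $1-\delta$, every minimizer $\hat W$ of (2) satisfies*

$$\sum_{i\in S}\|\hat w_i-w_i^*\|\le C\tau\sum_{i\in S}\nu_i.$$

*Proof.* Apply Lemma 3 with $b_i=u_i$ on $N$ and $b_i=0$ on $S$. It gives $k_S\le C_1n(K-m)/\mu^2$. For small $c_0$, Lemma 5 then applies with $t^2=C_2(1+C_1)\tau^2\le1$. The left side of (7) is nonpositive at $W=\hat W$, which gives the bound. The failure probability is at most $3e^{-p}\le\delta$. □

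Take $\mu^2$ to be a large constant times $d+K+p$. For an incoherent group of rank $r$, the hypothesis holds as soon as

$$mn\ge Cr(d+K)\qquad\text{and}\qquad n\ge Cp.\tag{11}$$

A noiseless group is then recovered exactly, whatever its condition number. If $K\le d$, the first requirement is the order of the group's number of degrees of freedom. The program does not use $S$, so a union bound gives the same conclusion for several groups with different subspaces.

The term $(K-m)/\mu^2$ pays for directions that unrelated tasks may leave unpenalized. When all tasks are related, an induction over the noise levels removes it.

**Theorem 2 (Rate for the quietest tasks).** *Let all tasks be regular, numbered so that $\nu_1\le\dots\le\nu_K$. Assume (3), and set*

$$\ell_m=\max_{l\ge m}\ell([l]),\qquad\tau_m=\sqrt{(\mu^2\ell_m+p)/n}.$$

*With probability at least $1-\delta$, every minimizer of (2) satisfies*

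$$\sum_{i\le m}\|\hat w_i-w_i^*\|\le C\tau_m\sum_{i\le m}\nu_i\qquad\text{for all }m\text{ with }\tau_m\le c_0.$$

*Proof.* Let $G=[X_i^Tu_i^*]_{i\le K}$. By Lemma 1 and (3), $\|G\|\le\mu/4$ with probability at least $1-e^{-p}$. Intersect this event with that of Lemma 3 and those of Lemma 5 for all $S=[l]$. The total failure probability is at most $(2K+2)e^{-p}\le\delta$.

The sequence $\tau_m$ is nonincreasing. It suffices to consider indices with $m=K$ or $\nu_{m+1}>0$, because the bound at the last noiseless index implies all earlier ones. For such $m$ with $\tau_m\le c_0$, we prove by downward induction that

$$k_{[m]}\le n\tau_m^2.\tag{12}$$

The theorem then follows from (7) with $t^2=2C_2\tau_m^2\le1$.

For $m=K$ we have $k_{[K]}=0$. Let $m<K$, fix $t^2=2C_2\tau_m^2$, and let $(Z,u)$ satisfy (4) for $S=[m]$. Put $\beta_i=1-\langle u_i,u_i^*\rangle$ for $i>m$, and $\beta_i=0$ for $i\le m$.

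Fix $l>m$, and let $a_i$ be the residuals of $W^{[l]}$. The two clamped solutions agree on $[m]$, and $\mu\|W^{[l]}\|_*\ge\langle Z,W^{[l]}\rangle$. Thus (4) yields

$$\mathcal P(W^{[l]})-\mathcal P(W^{[m]})\ge\sum_{i>m}\big(\|a_i\|-\langle u_i,a_i\rangle\big)\ge\sqrt n\sum_{i\le l}\nu_i\beta_i.$$

The last step holds because every summand is nonnegative and $a_i=\zeta_i$ for $i\le l$.

By the induction hypothesis, (7) applies to $S=[l]$ with our $t$. At $W=W^{[m]}$ it bounds the same difference above by $t^2\sqrt n\sum_{i\le l}\nu_i$. Therefore

$$\sum_{i\le l}\nu_i(t^2-\beta_i)\ge0$$

for every $l>m$, and trivially for $l\le m$. Sum by parts against the positive nonincreasing weights $1/\max(\nu_i,\nu_{m+1})$. The noise levels cancel for $i>m$, and we obtain $\sum_i\beta_i\le t^2K$. Consequently,

$$\sum_{i>m}\|u_i-u_i^*\|^2\le2\sum_i\beta_i\le2t^2K.$$

Now $Z_N=G_N+[X_i^T(u_i-u_i^*)]_{i>m}$. Weyl's inequality and Lemma 3 give

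$$k_{[m]}\le2C_1nt^2K/\mu^2\le(4C_1C_2/C_0)\,n\tau_m^2.$$

This proves (12) when $C_0\ge4C_1C_2$. □

Suppose $\ell_m=O(r/m)$ and $\mu^2\asymp d+K+p$. Theorem 2 then reads

$$\frac1m\sum_{i\le m}\|\hat w_i-w_i^*\|\le C\sqrt{\frac{r(d+K)}{mn}+\frac pn}\ \cdot\ \frac1m\sum_{i\le m}\nu_i.$$

For $K\le d$, and apart from the term $p/n$, this is the minimax rate for $m$ tasks learned alone at a common Gaussian noise level $\nu$. To see this, split them into $r$ clusters with one coefficient vector each. Every cluster is an ordinary regression with $mn/r$ samples, whose minimax error has order $\nu\sqrt{rd/(mn)}$.

We turn to NC-CMTL. Its penalty grows so slowly that it prefers to interpolate gross noise. This creates $n$ almost unpenalized directions, which suffice to interpolate every other task as well.

**Theorem 3 (NC-CMTL does not isolate noise).** *Let the designs have independent standard Gaussian entries, with $n<d$. Fix any $W^*$ and a partition $[K]=S\cup N$ with $|N|\ge nd$. Let the tasks in $S$ be noiseless, and let $y_j=X_jw_j^*+\nu\xi_j$ on $N$, with independent standard Gaussian $\xi_j$. For every function $\mu=\mu(\nu)>0$, every measurable choice of a global minimizer $\hat W$ of (1), and every $i\in S$,*

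$$\liminf_{\nu\to\infty}\mathbb E\|\hat w_i-w_i^*\|^2\ge\Big(1-\frac nd\Big)\|w_i^*\|^2.$$

The right side is exactly the error of minimum-norm interpolation on task $i$ alone. It does not improve with $|S|$. By contrast, TN-CMTL recovers an incoherent group $S$ exactly under (11), with probability at least $1-\delta$ for each $\nu$.

*Proof.* Assume $w_i^*\ne0$ and put $a=w_i^*/\|w_i^*\|$. We prove the bound for the squared error truncated at $\|w_i^*\|^2$. Replacing $y_j$ by $\nu\xi_j$ on $N$ changes the law of the data by $o(1)$ in total variation, so we make this replacement. It suffices to prove the bound along a subsequence of any given sequence $\nu\to\infty$.

Let $\mathcal V$ be the minimum of (1) divided by $\mu$. Let $\mathcal V_0$ be the same quantity for the tasks in $N$ alone. Deleting columns cannot increase singular values. Moreover, all tasks can be interpolated using the first $n$ coordinates. Hence, almost surely,

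$$\mathcal V_0\le\mathcal V\le n\log\nu+O(1).\tag{13}$$

Implicit constants in this proof may depend on the designs and on $\xi$.

Choose a minimizer $W^0$ of the problem on $N$ as follows. Draw an independent uniformly random orthogonal matrix $O$, select a minimizer measurably for the designs $X_jO$, and multiply it by $O$. The law of $W^0$ is then invariant under left rotations. Define

$$\Pi(W)=\sum_j\frac{\sigma_j}{1+\sigma_j}\,q_jq_j^T.$$

*Step 1.* We show that along a subsequence, almost surely, $\mathcal V-\mathcal V_0\to0$, and that each $W\in\{\hat W,W^0\}$ admits projectors $Q$ with

$$\operatorname{rank}Q\le n,\qquad\Pi(W)-Q\to0,\qquad Q^\perp W\to0.\tag{14}$$

We may assume that one of the following two cases holds throughout.

*Case $\mu>\nu/\log^2\nu$.* Appending zero columns to $W^0$ gives $\mathcal V-\mathcal V_0\le\mu^{-1}\sum_{j\in S}\|y_j\|\to0$. Put $L=\sum_j\|X_j\|$. Decreasing a nonzero singular value $\sigma$ raises the loss at rate at most $L$. Optimality therefore gives $1+\sigma\ge\mu/L$. Each nonzero singular value thus diverges and contributes at least $(1-o(1))\log\nu$ to $\mathcal R$. By (13), eventually there are at most $n$ of them. Take $Q$ to project onto the range of $W$.

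*Case $\mu\le\nu/\log^2\nu$.* The fitted values $(X_jw_j)_{j\in N}$ of matrices of rank below $n$ form a semialgebraic set of dimension at most

$$(n-1)(d+|N|)<n|N|.$$

Its closure has the same dimension [20, §2.8], so $\xi$ is almost surely at positive distance from it. By (13), the loss at $W$ is $o(\nu)$. It follows that $\liminf\sigma_n(W_N)/\nu>0$. Using (13) again, $W/\nu$ and $\sigma_{n+1}(W)$ are bounded.

Interpolate the tasks in $S$ within the top $n$ left singular directions of $W^0$. These directions are independent of the designs in $S$. Each restricted design is therefore a standard Gaussian $n\times n$ matrix, and the interpolants are bounded in probability. Appending them changes only the top $n$ squared singular values, each by an amount bounded in probability. These values diverge, so $\mathcal V-\mathcal V_0\to0$ in probability. Pass to a subsequence on which this holds almost surely.

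Any limit point $\bar W$ of $W_N/\nu$ has rank $n$ and interpolates $\xi$. Along the corresponding subsequence,

$$\begin{aligned}\mathcal V_0\le\mathcal R(\nu\bar W)&=\sum_{j\le n}\log(1+\sigma_j(W_N))+o(1)\\&\le\mathcal V-\log(1+\sigma_{n+1}(W))+o(1).\end{aligned}$$

Hence $\sigma_{n+1}(W)\to0$, and (14) holds for the top $n$ directions.

*Step 2.* Rotational invariance and (14) give

$$\mathbb E\,a^T\Pi(W^0)a=\mathbb E\operatorname{tr}\Pi(W^0)/d\le n/d+o(1).\tag{15}$$

We transfer this bound to $\hat W$ by perturbing the designs. For $s>-1$, let $T_s=(I+saa^T)^{1/2}$. As in [1], write $\mathcal R$ through the concave function $\phi(x)=\log(1+\sqrt x)$:

$$\mathcal R(T_sW)=\operatorname{tr}\phi(W^TW+sW^Taa^TW).$$

This is concave in $s$. Differentiating at $s=0$ on the row space of $W$ gives

$$\mathcal R(T_sW)\le\mathcal R(W)+\tfrac s2\,a^T\Pi(W)a.\tag{16}$$

Fix $s\in(0,1)$ and put $T=T_{-s}$, so that $T^{-1}=T_{s/(1-s)}$. Define $\mathcal V'$ and $W'$ like $\mathcal V_0$ and $W^0$, but with designs $X_jT^{-1}$. Use $T\hat W_N$ as a competitor in the new problem, and $T^{-1}W'$ in the old one. By (16),

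$$\mathcal V'\le\mathcal V-\frac s2\,a^T\Pi(\hat W)a,\qquad\mathcal V_0\le\mathcal V'+\frac{s}{2(1-s)}\,a^T\Pi(W')a.$$

Since $0\preceq\Pi\preceq I$, these inequalities imply

$$a^T\Pi(\hat W)a\le\frac{a^T\Pi(W')a}{1-s}+\min\Big\{1,\frac{2(\mathcal V-\mathcal V_0)}s\Big\}.$$

Let $\eta(s)$ be the total variation distance between the laws of the two families of designs. It does not depend on $\nu$, and it tends to zero with $s$. By (15),

$$\limsup\mathbb E\,a^T\Pi(\hat W)a\le\frac{n/d+\eta(s)}{1-s}.$$

Letting $s\to0$ bounds this limit superior by $n/d$. Finally, (14) gives $\|\hat w_i-w_i^*\|\ge\|Q^\perp w_i^*\|-o(1)$. The truncated squared error is therefore at least $\|w_i^*\|^2(1-a^T\Pi(\hat W)a)-o(1)$. Bounded convergence completes the proof. □

### 4.1 A Lower Bound for a General Family of Methods

The first condition in (11) cannot be improved by any loss, regularizer or tuning rule that preserves (5).

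**Theorem 4.** *Let the designs be standard Gaussian. Assume $2n\le d$, $r\le d$, $m\le K$, and that $r$ divides $m$. Consider any estimator satisfying (5), where $D$ may depend on all the data. There are a noiseless instance and a group $S$ of $m$ tasks, with rank $r$ and $\ell(S)=r/m$, such that*

$$\Pr(\hat W_S=W_S^*)\le\frac{5mn}{r(d+K)}.$$

*Proof.* Form $J=\lfloor K/m\rfloor\ge K/(2m)$ groups, and split each into $r$ equal clusters. Give each cluster an independent standard Gaussian coefficient vector, and give any leftover task the zero vector. Almost surely every group has rank $r$ and leverage $r/m$. Put $x=mn/r$.

If $x<d$, then given the data, each cluster vector is Gaussian on an affine space of positive dimension. Exact recovery has probability zero.

Suppose $x\ge d$, and condition on $W^*$. Let $I$ be the set of tasks in any $\lfloor2n/r\rfloor+1$ groups. Then $|I|>2d$, and their coefficient vectors span at least $2n$ dimensions. If all are recovered, $D$ has some rank $\rho\ge2n$, and

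$$w_i^*=DX_i^Tb_i,\qquad b_i\ne0\quad(i\in I).$$

For fixed $D$ and $b_i$, this equation is either inconsistent or imposes $\rho$ independent affine conditions on $X_i$. Symmetric matrices of rank $\rho$ have at most $\rho d$ parameters, and each $b_i$ has $n$. The designs admitting a solution thus form a semialgebraic set of codimension at least

$$|I|(\rho-n)-\rho d\ge\rho(|I|/2-d)>0.$$

So almost surely at most $2n/r$ groups are recovered. The success probability, averaged over the groups and over $W^*$, is at most

$$\min\Big\{1,\frac{2n}{rJ}\Big\}\le\min\Big\{\frac xd,\frac{4x}K\Big\}\le\frac{5x}{d+K}.$$

Some group and some realization of $W^*$ do no better than this average. □

## 5 CONCLUSION

The two ingredients of NC-CMTL conflict under gross noise. With the trace norm, calibration controls the error of a low rank group by that group's own noise, at a sample size that is optimal for the family (5). With the logarithmic regularizer, a fixed number of noisy tasks can remove the whole benefit of joint learning.

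The results have limits. The upper bounds concern averages over groups, and their constants are not optimized. Theorem 3 is an asymptotic statement about global minimizers with unnormalized responses, so it does not cover other stationary points that a solver may reach. Finally, when $K\gg d$, Theorem 2 loses a factor of order $\sqrt{K/(d+m)}$ against learning the $m$ quietest tasks alone. Whether a single convex program can avoid this factor remains open.

## REFERENCES

[1] F. Nie, Z. Hu, and X. Li. 2018. Calibrated multi-task learning. In *KDD*.

[2] H. Liu, L. Wang, and T. Zhao. 2015. Calibrated multivariate regression with application to neural semantic basis discovery. *JMLR* 16. arXiv:1305.2238.

[3] P. Gong, J. Zhou, W. Fan, and J. Ye. 2014. Efficient multi-task feature learning with calibration. In *KDD*.

[4] A. Belloni, V. Chernozhukov, and L. Wang. 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

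[5] E. Boursier, M. Konobeev, and N. Flammarion. 2022. Trace norm regularization for multi-task learning with scarce data. In *COLT*. arXiv:2202.06742.

[6] W. Liu. 2023. Improved bounds for multi-task learning with trace norm regularization. In *COLT*.

[7] S. Ding, F. Du, and C. Fang. 2026. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[8] H. Xu, C. Caramanis, and S. Sanghavi. 2010. Robust PCA via Outlier Pursuit. arXiv:1010.4237.

[9] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi. 2011. Matrix completion with column manipulation: near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254.

[10] Y. Duan and K. Wang. 2023. Adaptive and robust multi-task learning. *Annals of Statistics* 51.

[11] Y. Tian, Y. Gu, and Y. Feng. 2025. Learning from similar linear representations: adaptivity, minimaxity, and robustness. *JMLR* 26.

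[12] Y. Huang, Y. Feng, and Z. Ying. 2025. Robust and adaptive spectral method for representation multi-task learning with contamination. arXiv:2509.06575.

[13] M. Charikar, J. Steinhardt, and G. Valiant. 2017. Learning from untrusted data. In *STOC*.

[14] A. Das, A. Jain, W. Kong, and R. Sen. 2023. Efficient list-decodable regression using batches. In *ICML*. arXiv:2211.12743.

[15] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas. 2025. Batch list-decodable linear regression via higher moments. arXiv:2503.09802.

[16] A. Argyriou, T. Evgeniou, and M. Pontil. 2008. Convex multi-task feature learning. *Machine Learning* 73.

[17] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[18] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[19] B. Recht, M. Fazel, and P. A. Parrilo. 2010. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52.

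[20] J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
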